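# Global Convergence and Cycling of a Saddle Point Iteration for Harmonic Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite element approximations of harmonic maps into a hypersurface $\{F=0\}$, where $0<c_0I\le D^2F\le c_1I$. Deleting the multiplier term from the Newton matrix of the discrete saddle point problem gives an iteration with no step size and no projection. We consider meshes with nonpositive off-diagonal stiffness entries, such as planar Delaunay triangulations. If $c_1\le 2c_0$, the iteration is globally convergent: whenever the first step is defined, the iterates are bounded and accumulate only at discrete harmonic maps. The constant 2 is sharp. For every larger ratio and every shape regular refining sequence of such meshes in the plane, there is an $F$ describing the unit circle for which the iteration, with constant boundary data, has a cycle on all sufficiently fine meshes. Quadratic constraints are exempt from the threshold. For them the whole sequence converges, whatever the eccentricity of the ellipsoid.

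**Key words:** harmonic maps, saddle point problems, linearized constraints, global convergence, periodic orbits.

## 1 Introduction

Iterative methods based on linearizing an equality constraint are in general only locally convergent. Global convergence is usually obtained by adding a line search, a trust region or a penalty term. Occasionally the structure of a problem makes these safeguards unnecessary. In this paper we investigate when this happens for harmonic maps into convex hypersurfaces.

For a bounded domain $\Omega\subset\mathbb R^d$, harmonic maps are the critical points of

$$
E(v)=\frac12\int_\Omega|\nabla v|^2\,dx
$$

among vector fields with boundary values $g$ and with values in $\mathcal M=\{\xi\in\mathbb R^m:F(\xi)=0\}$. We assume that $0<c_0I\le D^2F\le c_1I$. Hu, Tai and Winther [14] discretized this problem by piecewise linear elements, with the constraint imposed at the nodes through a Lagrange multiplier. In two dimensions they proved an optimal error estimate and the local convergence of Newton's method.

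For a singular example Newton's method proved unreliable. They therefore generated starting values with a simpler scheme, in which the multiplier is deleted from the Newton matrix [14, (7.5)]. For general $F$, this scheme is the nodal discretization of

$$
-\Delta u^{n+1}+\lambda^{n+1}DF(u^n)=0,\qquad F(u^n)+DF(u^n)\cdot(u^{n+1}-u^n)=0. \tag{1.1}
$$

In [14] it is used for the standard equation of the circle on uniform meshes. It is said there to be globally convergent, and the analysis is deferred. We know of no published proof. The assertion raises a further question. The discrete harmonic maps depend only on $\mathcal M$, but the iteration depends on $F$. *Which equations for the target make (1.1) globally convergent?*

The closest earlier result concerns the projection method of Alouges [3], analyzed for finite elements by Bartels [5]. Each linear step is followed by a nodal projection onto the sphere, which does not increase the energy under an angle condition on the mesh. General surfaces are treated with a step size in [7]. The projection-free gradient flows of [2, 8, 10] need no angle condition, but they retain a constraint error controlled by the step size. A trust region method is studied in [9]. For Newton's method and its variants we refer to [6, 11, 13], and for a combination of linearization and penalization to [15]. These results do not cover (1.1), whose iterates take full steps and may lie far from $\mathcal M$.

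Our main result is a sharp threshold for the ratio $c_1/c_0$. Under the angle condition, the iteration is globally convergent in every dimension if $c_1\le2c_0$, in the sense that the iterates are bounded and accumulate only at solutions. For every ratio above 2 it can cycle, already for the unit circle, constant boundary data and fine uniform meshes in the plane. These cycles have large amplitude, and we do not claim that they are attracting. For sufficiently large ratios we also construct attracting cycles.

Quadratic $F$ behave differently. Under the angle condition they give convergence of the whole sequence for every value of $c_1/c_0$. In particular, the assertion in [14] is correct in the setting where it was made.

As in [3, 5], the convergence proof uses a nonexpansive map applied at the nodes. Here the map is not part of the algorithm, and it takes values in the linearized constraint set. For ellipsoids we construct it from confocal quadrics. The cycles near the threshold exploit the fact that a point in the plane has zero capacity.

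Section 2 introduces the discrete problem and the iteration. An energy inequality is proved in Section 3, and convergence is deduced in Section 4. Section 5 shows that the threshold is sharp. Section 6 contains the attracting cycles and an example showing that the mesh condition cannot be omitted.

## 2 Notation and preliminaries

Let $\Omega$ be a bounded polyhedral Lipschitz domain, and let $m\ge2$. We write $\langle\cdot,\cdot\rangle$ for the $L^2$ inner product and $|v|_1=\|\nabla v\|_{L^2}$. A function $F\in C^\infty(\mathbb R^m)$ is called *admissible* if it satisfies the assumptions of [14]:

(i) $c_0I\le D^2F\le c_1I$ on $\mathbb R^m$, with $c_0>0$;

(ii) $F(0)<0$ and $DF(0)=0$;

(iii) $D^2F$ is Lipschitz continuous.

Then $DF$ vanishes only at the origin. Taylor's formula gives $F(0)\ge F(\xi)-DF(\xi)\cdot\xi+\frac{c_0}2|\xi|^2$, and hence

$$
|DF(\xi)|^2\ge2c_0\big(F(\xi)+|F(0)|\big). \tag{2.1}
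$$

Let $\mathcal T_h$ be a conforming simplicial triangulation of $\Omega$, with nodes $N_h$, interior nodes $N_h^0$, piecewise linear nodal basis $\{\varphi_p\}$ and nodal interpolant $\pi_h$. The scalar finite element functions vanishing on $\partial\Omega$ form the space $V_{h,0}$, and $\mathbf V_{h,0}=V_{h,0}^m$. Given $g:\partial\Omega\to\mathcal M$, we denote by $\mathbf V_{h,g}$ the finite element vector fields that equal $g$ at the boundary nodes. Put

$$
\omega_{pq}=-\langle\nabla\varphi_p,\nabla\varphi_q\rangle,\qquad (Av)(p)=\sum_{q\ne p}\omega_{pq}\big(v(p)-v(q)\big).
$$

For finite element functions we have

$$
\langle\nabla v,\nabla w\rangle=\sum_{\{p,q\}}\omega_{pq}\big(v(p)-v(q)\big)\cdot\big(w(p)-w(q)\big), \tag{2.2}
$$

and this equals $\sum_{p\in N_h^0}(Av)(p)\cdot w(p)$ if $w\in\mathbf V_{h,0}$. The mesh condition is

$$
\omega_{pq}\ge0,\qquad p\in N_h^0,\quad q\ne p. \tag{2.3}
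$$

It holds for planar Delaunay triangulations, and in any dimension if no dihedral angle is obtuse.

The discrete saddle point problem is to find $u_h\in\mathbf V_{h,g}$ and real numbers $\mu_p$ with

$$
(Au_h)(p)+\mu_pDF(u_h(p))=0,\qquad F(u_h(p))=0,\qquad p\in N_h^0. \tag{2.4}
$$

This is the system [14, (4.6)] with $\mu_p=\langle\lambda_h,\varphi_p\rangle$. We call $u_h$ a *discrete harmonic map*. For $\xi\neq0$ define the hyperplane

$$
\mathcal H(\xi)=\{\eta\in\mathbb R^m:F(\xi)+DF(\xi)\cdot(\eta-\xi)=0\}.
$$

The discrete form of (1.1) determines $u^{n+1}\in\mathbf V_{h,g}$ and $\mu^{n+1}$ from

$$
(Au^{n+1})(p)+\mu_p^{n+1}DF(u^n(p))=0,\qquad u^{n+1}(p)\in\mathcal H(u^n(p)),\qquad p\in N_h^0. \tag{2.5}
$$

Let $U_h$ be the set of $u\in\mathbf V_{h,g}$ with no zero nodal value. For $u^n\in U_h$, (2.5) is the optimality system for minimizing $E$ over a product of hyperplanes. It therefore has a unique solution, and the map $\Phi:u^n\mapsto u^{n+1}$ is smooth. With

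$$
Z_{h,u}=\{v\in\mathbf V_{h,0}:DF(u)\cdot v=0\text{ on }N_h\},
$$

we have

$$
\langle\nabla u^{n+1},\nabla v\rangle=0,\qquad v\in Z_{h,u^n}. \tag{2.6}
$$

Moreover, by (i),

$$
0\le F(u^{n+1}(p))\le\frac{c_1}2|u^{n+1}(p)-u^n(p)|^2,\qquad p\in N_h. \tag{2.7}
$$

In particular $\Phi$ maps $U_h$ into itself. We call the iteration *globally convergent* if, for every $u^0\in U_h$, the sequence $(u^n,\mu^n)$ is bounded and all its accumulation points solve (2.4).

## 3 Stability of the iteration

We consider two classes of admissible functions:

(A) $F(\xi)D^2F(\xi)\le|DF(\xi)|^2I$ whenever $F(\xi)>0$;

(B) $F$ is a quadratic polynomial.

By (2.1), condition (A) holds if $c_1\le2c_0$.

**Theorem 3.1.** *Assume (2.3), and let $F$ be admissible and satisfy (A) or (B). If $F(u^n)\ge0$ on $N_h$, which is always true for $n\ge1$, then*

$$
E(u^{n+1})+\frac14|u^{n+1}-u^n|_1^2\le E(u^n). \tag{3.1}
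$$

The old iterate is in general not feasible for the minimization problem that defines the new one. We will obtain a feasible competitor from a map $J:\{F\ge0\}\to\mathbb R^m$ with the properties

$$
J(\xi)\in\mathcal H(\xi),\qquad J=\mathrm{id}\text{ on }\mathcal M,\qquad W:=2J-\mathrm{id}\text{ is 1-Lipschitz}. \tag{3.2}
$$

The next two lemmas provide such maps. The first uses Polyak's subgradient projector. Its scalar case is [12, Proposition 8.2].

**Lemma 3.1.** *If (A) holds, then $J(\xi)=\xi-F(\xi)DF(\xi)/|DF(\xi)|^2$ satisfies (3.2).*

*Proof.* The first two properties are immediate. At a point where $F>0$, let

$$
Q=\frac{DF\,DF^t}{|DF|^2},\qquad S=\frac{F\,D^2F}{|DF|^2}.
$$

Then $Q$ is an orthogonal projection, and $0\le S\le I$. Differentiation gives $I-DJ=Q+(I-2Q)S$. Multiplying by the reflection $I-2Q$, we obtain

$$
(I-2Q)(I-DJ)=S-Q,\qquad (I-2Q)DJ=I-Q-S.
$$

Hence, for $\eta\in\mathbb R^m$,

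$$
\begin{aligned}
|\eta|^2-|DW\eta|^2&=4\,DJ\eta\cdot(I-DJ)\eta\\
&=4\,(I-Q-S)\eta\cdot(S-Q)\eta=4\,\eta\cdot(S-S^2)\eta\ge0.
\end{aligned}
$$

Extend $W$ continuously to $\{F<0\}$ by the identity. A line segment meets $\mathcal M$ in at most two points, so integration along segments shows that $W$ is 1-Lipschitz. ∎

A quadratic $F$ violates (A) if its extreme Hessian eigenvalues have ratio greater than 2, and a different construction is needed. Multiplying $F$ by a positive constant does not change the iterates $u^n$. We may therefore assume that $F(\xi)=\frac12(\xi\cdot B^{-1}\xi-1)$, with $B$ symmetric and positive definite.

**Lemma 3.2.** *For $F(\xi)\ge0$, let $t\ge0$ be the unique number with $\xi\cdot(B+tI)^{-1}\xi=1$, and set*

$$
W(\xi)=B(B+tI)^{-1}\xi.
$$

*Then $J=\frac12(\mathrm{id}+W)$ satisfies (3.2).*

*Proof.* The number $t$ exists and is unique, since $\xi\cdot(B+tI)^{-1}\xi$ is at least 1 for $t=0$ and decreases strictly to zero. On $\mathcal M$ we have $t=0$ and $J=\mathrm{id}$. Let $\nu=(B+tI)^{-1}\xi$, so that

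$$
W(\xi)=B\nu,\qquad \xi\cdot\nu=\nu\cdot B\nu+t|\nu|^2=1. \tag{3.3}
$$

Then $DF(\xi)\cdot(J(\xi)-\xi)=\frac12(\xi\cdot\nu-\xi\cdot B^{-1}\xi)=-F(\xi)$. Thus $J(\xi)\in\mathcal H(\xi)$.

Let $\xi',t',\nu'$ belong to a second point, and introduce the positive semidefinite matrix

$$
C=(B+tI)(B+t'I)-B^2=(t+t')B+tt'I.
$$

By definition, $\xi\cdot\xi'-W(\xi)\cdot W(\xi')=\nu\cdot C\nu'$. From (3.3),

$$
|\xi|^2-|W(\xi)|^2=t\,\nu\cdot B\nu+t,\qquad \nu\cdot C\nu=t\,\nu\cdot B\nu+t',
$$

and the same identities hold with the two points interchanged. Combining them gives

$$
|\xi-\xi'|^2-|W(\xi)-W(\xi')|^2=(\nu-\nu')\cdot C(\nu-\nu')\ge0.\qquad∎
$$

**Remark 3.1.** The number $t$ is Jacobi's ellipsoidal coordinate, which labels the ellipsoid through $\xi$ confocal to $\mathcal M$. For the unit sphere, $W$ is the inversion $\xi/|\xi|^2$. ∎

*Proof of Theorem 3.1.* Let $w=\pi_hJ(u^n)$. By (3.2), $w\in\mathbf V_{h,g}$ and $w-u^{n+1}\in Z_{h,u^n}$. Therefore (2.6) gives

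$$
|w|_1^2=|u^{n+1}|_1^2+|w-u^{n+1}|_1^2.
$$

Since $2w-u^n=\pi_hW(u^n)$, it follows from (2.2) and (2.3) that $|2w-u^n|_1\le|u^n|_1$. Here pairs of boundary nodes contribute equally to both sides. By the parallelogram law, this inequality is equivalent to

$$
|w|_1^2+|u^n-w|_1^2\le|u^n|_1^2.
$$

Consequently,

$$
|u^n|_1^2-|u^{n+1}|_1^2\ge|u^n-w|_1^2+|w-u^{n+1}|_1^2\ge\frac12|u^{n+1}-u^n|_1^2.\qquad∎
$$

## 4 Global convergence

We measure the residual of the first equation in (2.4) by

$$
r_h(u)=\sup_{0\ne v\in Z_{h,u}}\frac{\langle\nabla u,\nabla v\rangle}{|v|_1}.
$$

Thus $u\in U_h$ is a discrete harmonic map exactly when $r_h(u)=0$ and $\pi_hF(u)=0$. Let $C_P$ be the Poincaré constant of $H_0^1(\Omega)$.

**Theorem 4.1.** *Assume (2.3), and let $F$ be admissible and satisfy (A) or (B). Then the iteration (2.5) is globally convergent. Furthermore, for every $u^0\in U_h$,*

$$
\sum_{n\ge2}\Big(r_h(u^n)^2+\|\pi_hF(u^n)\|_{L^1}\Big)\le\big(4+2(d+2)c_1C_P^2\big)E(u^1). \tag{4.1}
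$$

*Proof.* Let $\rho_n=|u^n-u^{n-1}|_1$. By Theorem 3.1 the iterates are bounded, and

$$
\sum_{n\ge2}\rho_n^2\le4E(u^1).
$$

From (2.6) we get $r_h(u^n)\le\rho_{n+1}$. Comparison of the lumped and the exact element mass matrices gives $\int_\Omega\pi_h|v|^2\,dx\le(d+2)\|v\|_{L^2}^2$ for $v\in\mathbf V_{h,0}$. Hence, by (2.7),

$$
\|\pi_hF(u^n)\|_{L^1}\le\tfrac12(d+2)c_1C_P^2\rho_n^2.
$$

This proves (4.1). By (2.1), $|DF|$ is bounded away from zero on $\{F\ge0\}$, so the multipliers in (2.5) are bounded. Since $\rho_n\to0$, we can pass to the limit in (2.5) and (2.7) along any convergent subsequence and obtain (2.4). ∎

**Remark 4.1.** If $F(u^0)\ge0$ on $N_h$, then $E(u^1)\le E(u^0)$. The criterion $r_h(u^n)^2+\|\pi_hF(u^n)\|_{L^1}\le\varepsilon^2$ is then met within $2+CE(u^0)\varepsilon^{-2}$ steps, where $C$ is the constant in (4.1). This constant is independent of the mesh, and no shape regularity is needed. ∎

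We next give two conditions under which the whole sequence converges. The first covers all ellipsoids.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, the sequence $(u^n,\mu^n)$ converges in each of the following cases:*

*(a) $\mathcal M$ is real analytic;*

*(b) for some accumulation point $(u_h,\mu)$ and some $\beta>0$,*

$$
a_h(v,v):=|v|_1^2+\sum_{p\in N_h^0}\mu_pD^2F(u_h(p))v(p)\cdot v(p)\ge\beta|v|_1^2,\qquad v\in Z_{h,u_h}.
$$

*In case (b), $\limsup_n|u^n-u_h|_1^{1/n}\le1-\beta$.*

*Proof.* By (2.5), it suffices to show that $u^n$ converges.

(a) We adapt the argument of [1, 4] to iterates that violate the constraint. Constants may depend on the mesh and on $u^0$. Let $E_*=\lim E(u^n)$ and $e_n=E(u^n)-E_*$. We may assume that $e_n>0$ for all $n\ge1$, since otherwise the sequence is eventually constant.

Let $\mathcal M_h$ be the compact analytic manifold of all $y\in\mathbf V_{h,g}$ with nodal values in $\mathcal M$. Define $y^n\in\mathcal M_h$ by moving each $u^n(p)$ to its nearest point on $\mathcal M$. By convexity, $F\ge c\,\mathrm{dist}(\cdot,\mathcal M)$ on $\{F\ge0\}$. Hence (2.7) gives $|u^n-y^n|_1\le C\rho_n^2$, and (2.5) gives

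$$
|(Ay^n)(p)+\mu_p^nDF(y^n(p))|\le C\rho_n.
$$

The gradient of $E|_{\mathcal M_h}$ at $y^n$ is therefore bounded by $C\rho_n$.

By Łojasiewicz's inequality [17] and compactness, there is a $\theta\in[\frac12,1)$ such that $|E(y)-E_*|^\theta\le C|\operatorname{grad}E|_{\mathcal M_h}(y)|$ whenever $|E(y)-E_*|$ is small. For large $n$ it follows that

$$
e_n\le|E(y^n)-E_*|+C\rho_n^2\le C\rho_n^{1/\theta}.
$$

Concavity and (3.1) now yield

$$
e_n^{1-\theta}-e_{n+1}^{1-\theta}\ge(1-\theta)e_n^{-\theta}(e_n-e_{n+1})\ge c\,\frac{\rho_{n+1}^2}{\rho_n}\ge c\,(2\rho_{n+1}-\rho_n).
$$

Summation shows that $\sum\rho_n<\infty$.

(b) The point $u_h$ is fixed by $\Phi$. By (2.3), (2.4) and the convexity of $F$,

$$
\mu_p|DF(u_h(p))|^2=\sum_{q\ne p}\omega_{pq}DF(u_h(p))\cdot\big(u_h(q)-u_h(p)\big)\le0.
$$

Hence $a_h(v,v)\le|v|_1^2$. Differentiating (2.5), we find that $v'=D\Phi(u_h)v$ belongs to $Z_{h,u_h}$ and satisfies

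$$
\langle\nabla v',\nabla w\rangle=\langle\nabla v,\nabla w\rangle-a_h(v,w),\qquad w\in Z_{h,u_h}.
$$

Thus the spectrum of $D\Phi(u_h)$ lies in $[0,1-\beta]$. By Ostrowski's theorem [18, Section 10.1], a fixed point at which the derivative has spectral radius $\varrho<1$ attracts a neighborhood, with asymptotic rate at most $\varrho$. The sequence enters this neighborhood, and the result follows. ∎

**Remark 4.2.** For the discrete solutions constructed in [14, Theorem 5.3], the estimate in [14, Theorem 4.1] provides a $\beta$ independent of $h$ for small $h$. If (2.3) holds, the asymptotic rate at these solutions is therefore bounded away from 1 uniformly in $h$. ∎

## 5 Sharpness of the threshold

We now show that the condition $c_1\le2c_0$ cannot be relaxed. In this section $d=m=2$. We identify the target space with $\mathbb C$, so that $\xi\cdot\eta=\operatorname{Re}(\bar\xi\eta)$.

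**Theorem 5.1.** *Let $\{\mathcal T_{h_j}\}$ be a shape regular sequence of triangulations of $\Omega\subset\mathbb R^2$ satisfying (2.3), with $h_j\to0$, and let $g\equiv1$. For every $\kappa>2$ and $R>1$ there is an admissible $F$ with*

$$
c_1\le\kappa c_0,\qquad F(\xi)=\tfrac12(|\xi|^2-1)\quad\text{for }|\xi|\le R,
$$

*such that, for all sufficiently large $j$, the iteration (2.5) on $\mathcal T_{h_j}$ has a periodic orbit containing no discrete harmonic map. The period is bounded in terms of $\kappa$ alone.*

Each iterate will consist of a broad profile and a spike at one node. During most of the cycle the broad profile is halved at each step, while a second derivative of $F$ slightly above 2 makes the spike grow. The energy stored in the spike is then released in a single step, which restores the broad profile. The first lemma specifies the amplitudes, and the second constructs a convex function that realizes them.

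**Lemma 5.1.** *Let $\kappa'>2$, and let $\mathcal D\subset\mathbb C$ be the open disc with diameter $[1,\kappa']$. There are an integer $L$ and $L$-periodic sequences $s_n>0$, $t_n\in\mathbb R$ and $x_n\in\mathbb C\setminus\{0\}$ with*

$$
x_{n+1}=\tfrac12(1+it_n)x_n, \tag{5.1}
$$

*such that $x_1,\dots,x_L$ lie on distinct rays from the origin, and the numbers*

$$
\sigma_n=\frac{s_{n-1}}{1+it_{n-1}},\qquad\gamma_n=\frac{s_n^2+t_n^2+it_n}{s_n}
$$

*satisfy*

$$
\operatorname{Re}\gamma_n>\operatorname{Re}\sigma_n,\qquad\gamma_n/\sigma_n\in\mathcal D. \tag{5.2}
$$

*Proof.* Let $\Theta=6\pi/13$ and $\eta=\tan(\pi/26)<1/8$. For a large integer $K$ we define $K$-periodic sequences $s_n$ and $t_n=\tan\theta_n$. All limits below are taken as $K\to\infty$.

Put $\tau=2^{-K}$ and $\theta_2=\dots=\theta_{K-1}=\tau$. By the intermediate value theorem, there are $\theta_0\in(\Theta,\pi/2)$ and $\theta_1$ with

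$$
\theta_0+\theta_1+(K-2)\tau=\Theta,\qquad\cos\theta_0\cos\theta_1\cos^{K-2}\tau=2^{-K}. \tag{5.3}
$$

Then $\theta_0\to\pi/2$ and $t_1\to-\eta$. Furthermore, $T:=t_0$ satisfies $2^{-K}T\to\cos(\pi/26)$.

Define $x_n$ by (5.1) with $x_0=1$. Since $\frac12(1+it_n)=e^{i\theta_n}/(2\cos\theta_n)$, we obtain from (5.3) that $x_{n+K}=e^{i\Theta}x_n$. The factor $e^{i\Theta}$ is a primitive 13th root of unity, so we take $L=13K$. The arguments of $x_1,\dots,x_K$ are $\theta_0$ and $\Theta-(K-n)\tau$, $2\le n\le K$. For large $K$ they are distinct modulo $2\pi/13$. Hence $x_1,\dots,x_L$ lie on distinct rays.

Next let $\varrho=(T/\eta)^{1/(K-3)}$, so that $\varrho\to2$, and put

$$
s_0=\tfrac23T,\qquad s_1=\eta,\qquad s_n=\tfrac32\eta\varrho^{\,n-2}\quad(2\le n\le K-1).
$$

In particular, $s_{-1}=s_{K-1}=\frac32T$. From

$$
\zeta_n:=\frac{\gamma_n}{\sigma_n}=\frac{(1+it_{n-1})(s_n^2+t_n^2+it_n)}{s_{n-1}s_n}
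$$

we read off

$$
\zeta_0\to\tfrac{13}9,\qquad\zeta_1\to\tfrac32(1+2i\eta),\qquad\zeta_2\to\tfrac32(1-i\eta),\qquad\max_{3\le n\le K-1}|\zeta_n-2|\to0.
$$

The first three limits have distance less than $\frac12$ from $\frac32$, and hence lie in $\mathcal D$. Also $2\in\mathcal D$, because $\kappa'>2$. This gives the second condition in (5.2) for large $K$.

The first condition reads $s_n+t_n^2/s_n>s_{n-1}/(1+t_{n-1}^2)$. For $n=0$ it follows from $\frac{13}6T>\frac32T$. For $n=1$ the left side is at least $\eta$, while the right side tends to zero. For $2\le n\le K-1$ it follows from $s_n>s_{n-1}$. ∎

**Lemma 5.2.** *Fix sequences as in Lemma 5.1, and let $0<\varepsilon<1$. For every sufficiently small $\delta>0$ there is a real valued $f\in C_0^\infty(\mathbb C\setminus\{0\})$ such that $G(y)=\frac12|y|^2+f(y)$ has the following properties:*

*(a) $(1-\varepsilon)I\le D^2G\le(1+\varepsilon)\kappa'I$;*

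*(b) $f$ and $Df$ vanish on all the segments $[0,x_n]$;*

*(c) at $y_n=x_n(1+\delta\sigma_n)$, the gradient $DG(y_n)$ is a nonzero real multiple of $x_n\big(s_n+\delta(1+it_n)\big)$, and*

$$
G(y_n)+DG(y_n)\cdot(y_{n+1}-y_n)=0.
$$

*Proof.* Choose $P\in C^\infty(\mathbb R)$ with $P=0$ on $(-\infty,0]$, $P'=1$ on $[1,\infty)$ and $0\le P''\le1+\varepsilon$. Choose a smooth cutoff $0\le\chi\le1$, independent of $\delta$, which equals 1 near the point 1. We take its support so small that the sets $x_n\operatorname{supp}\chi$, $1\le n\le L$, lie in disjoint open sectors with vertex at the origin. We seek $f$ in the form

$$
f(y)=\sum_{n=1}^L|x_n|^2f_n(y/x_n),\qquad f_n(w)=\delta^2b_n\,\chi(w)\,P\Big(\frac{k_n\cdot(w-1)}{\delta b_n}\Big),
$$

where $k_n\in\mathbb C$ is to be determined and $b_n=k_n\cdot\sigma_n$ will be positive.

Fix $n$, suppress it on $s,t,\sigma,k$, and write $\gamma=\sigma+k$. For small $\delta$,

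$$
G(y_n)=|x_n|^2\Big(\tfrac12|1+\delta\sigma|^2+\delta^2P(1)\,k\cdot\sigma\Big),\qquad DG(y_n)=x_n(1+\delta\gamma).
$$

By (5.1), $y_{n+1}=\frac12x_n(1+it+\delta s)$. Thus (c) amounts to the two real equations

$$
\operatorname{Im}\big[(1+\delta\gamma)\big(s+\delta(1-it)\big)\big]=0,
$$

$$
\tfrac12|1+\delta\sigma|^2+\delta^2P(1)\,k\cdot\sigma+(1+\delta\gamma)\cdot\Big(\tfrac12(it-1)+\delta\big(\tfrac12s-\sigma\big)\Big)=0.
$$

Both left sides are polynomials in $\delta$, $\operatorname{Re}\gamma$ and $\operatorname{Im}\gamma$ that are divisible by $\delta$. After division, the equations at $\delta=0$ are

$$
s\operatorname{Im}\gamma=t,\qquad\operatorname{Re}\gamma-t\operatorname{Im}\gamma=s.
$$

This linear system is nonsingular, and its solution is $\gamma_n$. The implicit function theorem gives a solution $k_n=\gamma_n-\sigma_n+O(\delta)$.

Observe that $\zeta\in\mathcal D$ means $|\zeta-1|^2<(\kappa'-1)\operatorname{Re}(\zeta-1)$. Hence (5.2) implies, for small $\delta$,

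$$
\operatorname{Re}k_n>0,\qquad|k_n|^2<(\kappa'-1)b_n.
$$

In particular $b_n>0$, and (c) is proved. For $w\in[0,1]$ we have $k_n\cdot(w-1)\le0$, so $f_n$ and $Df_n$ vanish there. The other terms of $f$ vanish near $[0,x_n]$, which proves (b). Finally, the bounds $0\le P'\le1$ and $0\le P(r)\le|r|$ give

$$
D^2f_n=\chi\,P''\,\frac{k_nk_n^t}{b_n}+O(\delta)
$$

uniformly on $\mathbb C$. The first term has eigenvalues in $[0,(1+\varepsilon)(\kappa'-1)]$. Since the terms of $f$ have disjoint supports, (a) follows for small $\delta$. ∎

*Proof of Theorem 5.1.* Choose $\kappa'\in(2,\kappa)$ and $\varepsilon>0$ with $(1+\varepsilon)\kappa'\le(1-\varepsilon)\kappa$, and fix the sequences of Lemma 5.1.

We first define the broad profile. For $z\in N_h^0$, let $\psi$ minimize $|\psi|_1$ among the functions in $V_{h,0}$ with $\psi(z)=1$. By (2.2) and (2.3), truncating the nodal values to $[0,1]$ does not increase the energy, so $0\le\psi\le1$. Put $a=|\varphi_z|_1^2$ and $\delta=|\psi|_1/|\varphi_z|_1$. Then

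$$
(A\varphi_z)(z)=a,\qquad(A\psi)(z)=a\delta^2,\qquad(A\psi)(p)=0\quad(p\in N_h^0\setminus\{z\}). \tag{5.4}
$$

On each mesh choose $z$ so that $\delta$ is minimal. We claim that $\delta\to0$ as $j\to\infty$. Since $d=2$, a logarithmic cutoff gives $\phi\in C_0^\infty(\Omega)$ that equals 1 on some disc and has $|\phi|_1$ as small as we please. For large $j$ this disc contains a node, and $\pi_h\phi$ is a competitor for that node. By shape regularity, $|\pi_h\phi|_1\to|\phi|_1$, and all $|\varphi_p|_1$ are bounded away from zero. This proves the claim.

For large $j$, let $G=G_j$ and $f=f^{(j)}$ be given by Lemma 5.2 with this value of $\delta$. Define the $L$-periodic sequence

$$
v^n=x_n(\psi+\delta\sigma_n\varphi_z)\in\mathbf V_{h,0}.
$$

By (5.1),

$$
v^{n+1}=\tfrac12x_n\big((1+it_n)\psi+\delta s_n\varphi_z\big).
$$

We examine (2.5), with $G$ in place of $F$, at three types of interior nodes.

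1. At $z$ we have $v^n(z)=y_n$. By (5.4), $(Av^{n+1})(z)=\frac12a\delta x_n\big(s_n+\delta(1+it_n)\big)$. Both equations in (2.5) follow from Lemma 5.2(c).

2. Let $p\ne z$ and $\psi(p)>0$. Then $v^n(p)=\psi(p)x_n$. By Lemma 5.2(b), the value and gradient of $G$ at this point are $\frac12\psi(p)^2|x_n|^2$ and $\psi(p)x_n$. The linearized constraint holds because $x_n\cdot(x_{n+1}-x_n)=-\frac12|x_n|^2$. Moreover, $(Av^{n+1})(p)=-\frac12\omega_{pz}\delta s_nx_n$ is a real multiple of the gradient.

3. Let $\psi(p)=0$. Then $0=(A\psi)(p)=-\sum_q\omega_{pq}\psi(q)$ forces $\omega_{pz}=0$. Hence $v^n(p)=0$ and $(Av^n)(p)=0$ for all $n$.

It remains to combine the functions $G_j$ into one admissible $F$. Let $\chi_0$ be a smooth cutoff that equals 1 for $|\xi|\le1$ and vanishes for $|\xi|\ge2$, and set

$$
F_*(\xi)=\tfrac12|\xi-1|^2+\chi_0(\xi/R)(\operatorname{Re}\xi-1).
$$

Then $F_*(\xi)=\frac12(|\xi|^2-1)$ for $|\xi|\le R$, and $D^2F_*=I+O(R^{-1})$. After enlarging $R$, we have $(1-\varepsilon)I\le D^2F_*\le(1+\varepsilon)I$.

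Let $\mathcal A_j\subset\mathbb C\setminus\{0\}$ be a compact annulus centered at the origin whose interior contains $\operatorname{supp}f^{(j)}$ and all nonzero nodal values of the $v^n$ on the $j$th mesh. Choose $R_j\ge\|D^3f^{(j)}\|_\infty$ increasing so fast that the annuli $R_j\mathcal A_j$ are disjoint, lie in $\{|y|>2R+1\}$, and tend to infinity. Define

$$
F(\xi)=F_*(\xi)+\sum_jR_j^2f^{(j)}\Big(\frac{\xi-1}{R_j}\Big),
$$

where the sum runs over all sufficiently large $j$. This function is smooth, has bounded third derivatives, and satisfies $(1-\varepsilon)I\le D^2F\le(1+\varepsilon)\kappa'I$. Hence it is admissible with $c_1\le\kappa c_0$.

On $1+R_j\mathcal A_j$ we have $F(\xi)=R_j^2G_j((\xi-1)/R_j)$. Therefore $u^n=1+R_jv^n$ satisfies (2.5) at nodes of the first two types. At nodes of the third type, $u^n(p)=1\in\mathcal M$, and (2.5) holds with zero multiplier. Since $F(u^n(z))>0$, no $u^n$ is a discrete harmonic map. ∎

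## 6 Further examples of cycling

Theorem 5.1 leaves open whether convergence can fail on an open set of initial values. We show that this happens when $c_1/c_0$ is allowed to be large. We do not determine the smallest ratio for which it occurs.

**Theorem 6.1.** *Assume (2.3). Suppose that $N_h^0$ has at least two elements and is connected by the edges with $\omega_{pq}>0$. Let $F_0$ be admissible, let $\mathcal B$ be a closed ball containing its zero set $\mathcal M$ in the interior, and let $g:\partial\Omega\to\mathcal M$. Then there is an admissible $F$, equal to $F_0$ on $\mathcal B$, for which (2.5) has an attracting orbit of period two.*

*Proof.* The interior stiffness matrix is positive definite and irreducible, with nonpositive off-diagonal entries. Its inverse therefore has positive entries. Fix $z\in N_h^0$. Solve $Aa=1$ at $z$ and $Aa=-\alpha$ at the other interior nodes, with $a\in V_{h,0}$. Define $b\in V_{h,0}$ in the same way with the values $1$ and $-\alpha$ interchanged. For small $\alpha>0$,

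$$
a(p)>0,\qquad b(p)>0,\qquad r_p:=-\frac{(Ab)(p)}{(Aa)(p)}>0,\qquad p\in N_h^0.
$$

After a small perturbation of $a$, we may also assume that its values on $N_h^0$ are distinct.

Let $u_g\in\mathbf V_{h,g}$ satisfy $Au_g=0$ on $N_h^0$, and let $e_1,e_2$ be orthonormal vectors. For $\tau,\Lambda>0$, define

$$
u^\pm=u_g+\Lambda(ae_1\pm\tau be_2),\qquad\ell_p^\pm(\xi)=(e_1\pm\tau r_pe_2)\cdot\big(\xi-u^\mp(p)\big).
$$

Then

$$
(Au^\mp)(p)=\Lambda(Aa)(p)\,D\ell_p^\pm,\qquad\ell_p^\pm(u^\mp(p))=0,\qquad\ell_p^\pm(u^\pm(p))=2\Lambda\tau^2r_pb(p)>0. \tag{6.1}
$$

Choose first $\tau$ small and then $\Lambda$ large. Then $\ell_p^\pm$ is negative on $\mathcal B$, and also at $u^+(q)$ and $u^-(q)$ for all $q\in N_h^0$ with $a(q)<a(p)$.

We now choose constants $k_p>0$ successively, in order of increasing $a(p)$. If each is large enough, then among the functions $F_0$ and $k_q\ell_q^\pm$, $q\in N_h^0$, the function $F_0$ is strictly largest on $\mathcal B$, and $k_p\ell_p^\pm$ is strictly largest at $u^\pm(p)$. Let $c_0$ be the lower Hessian bound of $F_0$. For small $\varepsilon\in(0,c_0)$, these statements remain true when $k_p\ell_p^\pm$ is replaced by

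$$
G_p^\pm(\xi)=k_p\ell_p^\pm(\xi)+\frac\varepsilon2|\xi-u^\pm(p)|^2.
$$

Let $\widetilde{\max}$ be the convolution of the maximum function with an even, nonnegative mollifier of small support. It is smooth, convex and nondecreasing in each argument, and it commutes with adding the same constant to all arguments. It equals the largest argument whenever that argument exceeds the others by a fixed small margin. Set

$$
F=\widetilde{\max}\big(F_0,(G_p^\pm)_{p,\pm}\big).
$$

Then $F-\frac\varepsilon2|\xi|^2$ is convex. Moreover, $F=F_0$ on $\mathcal B$ and outside a compact set, and $F=G_p^\pm$ near $u^\pm(p)$. Hence $F$ is admissible, and (6.1) shows that $\Phi(u^\pm)=u^\mp$.

The gradients $DF(u^\pm(p))$ and the corresponding multipliers $\mu_p$ do not depend on $\varepsilon$. Differentiating (2.5), we find that $v'=D\Phi(u^\pm)v$ is determined by the nonsingular system

$$
(Av')(p)+\mu_p'DF(u^\pm(p))=-\varepsilon\mu_pv(p),\qquad DF(u^\pm(p))\cdot v'(p)=\varepsilon\,v(p)\cdot\big(u^\pm(p)-u^\mp(p)\big).
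$$

Thus $D\Phi(u^\pm)=O(\varepsilon)$, and the orbit is attracting for small $\varepsilon$. ∎

Finally, the mesh condition cannot be omitted from Theorem 4.1, even for the standard equation of the circle. With one interior node, (2.5) reduces to the Hasofer–Lind–Rackwitz–Fiessler iteration of reliability analysis, which is known not to converge in general [16]. Such a failure can be realized by a triangulation.

**Example 6.1.** Let $\alpha=\pi/8$. Let $\Omega$ be the polygon with 16 vertices at the angles $j\alpha$ and at distances alternately 1 and 2 from the origin. Triangulate $\Omega$ by joining these vertices to the origin. By the cotangent formula, the short and long interior edges have the weights

$$
\frac{2-\cos\alpha}{\sin\alpha}>0,\qquad\frac{1-2\cos\alpha}{2\sin\alpha}<0.
$$

Take $F(\xi)=\frac12(|\xi|^2-1)$ on $\mathbb R^2$, with $g=e_1$ at the near vertices and $g=-e_1$ at the far vertices. Then $(Au)(0)$ is a positive multiple of $u(0)-\beta e_1$, where

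$$
\beta=\frac3{5-4\cos\alpha}>2.
$$

The points

$$
\xi^\pm=\Big(\frac\beta2,\ \pm\sqrt{\frac{\beta^2-4}{12}}\Big)
$$

satisfy $\xi^\mp-\beta e_1=-\xi^\pm$ and $\xi^+\cdot\xi^-=\frac12(1+|\xi^\pm|^2)$. These are the two conditions in (2.5). Hence the iteration started with $u^0(0)=\xi^+$ alternates between $\xi^+$ and $\xi^-$. ∎
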